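# Linear Programming with Approximate Constraints Is P-Complete: Limits of Fully Separable Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of rounds that a fully separable policy needs to solve a network linear program is considered. Such policies satisfy their constraints only approximately, so the classical P-completeness of linear programming does not limit them. This paper proves that the problem remains P-complete when every constraint may be violated by an arbitrary constant factor and, in addition, by an inverse polynomial amount. The hard programs have coefficients $0,\pm1$ and describe processing networks with logarithmically many hops. Hence the width-independent parallel algorithms known for packing and covering have no extension to flow-balance constraints unless $\mathsf P=\mathsf{NC}$. A separable algorithm whose round count is exponential in the number of hops complements the lower bound. Furthermore, matrix games, packing programs, and quality-of-information maximization are shown to be P-complete at inverse polynomial accuracy.

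## I. Introduction

This paper studies how quickly a network can optimize itself when all of its decisions are made in parallel. Supittayapornpong and Neely [1] introduced a fully separable quadratic version of the drift-plus-penalty method [2] to maximize quality of information in a two-hop network. They also applied it to general linear programs. Under a Slater condition, $O(1/\varepsilon^2)$ rounds bring the objective and all constraints within $O(\varepsilon)$ of their targets. The hidden constant depends on the *width*, which is the largest load that a constraint can receive. In their example, the iterates converge much faster than this bound suggests.

Two questions follow. First, can some parallel method make the round count polylogarithmic in both $1/\varepsilon$ and the problem size? Later methods achieve $O(1/\varepsilon)$ [3] or linear convergence [4], but their constants depend on the instance. Second, can the width be removed if relative errors are accepted? For packing and covering constraints it can [5]–[7], and $\tilde O(1/\varepsilon)$ rounds now suffice for pure packing or covering [8]. The balance constraint of a queue has variables on both sides and is outside this class.

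Linear programming is P-complete [9], and so is approximating its optimum under exact constraints [10], [11]. Exact packing is also P-complete [12]. These results answer neither question. They encode a circuit gate by gate, and a constraint violation can double at each gate, so the encodings need exponentially high accuracy. Oracle lower bounds such as [8] do not cover algorithms that read the program, and the conditional bound of [13] concerns total work.

The closest earlier result is by Kalai, Raz, and Regev [14]. Using no-signaling proofs [15], they show that approximating a nonnegative objective over a fixed polytope is P-hard under reductions that use polylogarithmic space and produce programs of quasi-polynomial size. Scaling down the protocols of [16], [17] also gives error-tolerant programs of superpolynomial size. Such reductions yield neither P-completeness nor a polynomial lower bound on rounds. The log-space verifier of [18] does not directly give a polynomial-size program either, since it evaluates long messages at points that the prover must not yet know. To the author's knowledge, no polynomial-size reduction was known even for additive violations alone.

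This paper makes three contributions.

(i) Linear programming is shown to be P-complete, with a polynomial gap in the objective, when constraints may be violated by any constant factor plus $N^{-2}$, where $N$ is the size of the program. The reduction uses logarithmic space. As in [14], the input of the simulated computation enters only through the objective.

(ii) The hard networks have $h=O(\log N)$ hops and bounded fan-out. Every such network with $h$ hops is solved by a separable algorithm in $2^{O(h)}\varepsilon^{-2}\log N$ rounds. If general circuits need polynomial parallel time, the exponential dependence on $h$ is necessary.

(iii) Approximating matrix games, packing programs, or the optimal quality of information of [1] to inverse polynomial accuracy is shown to be P-complete.

Thus both questions have negative answers unless $\mathsf P=\mathsf{NC}$.

The reduction borrows induction on locally consistent claims from [15], bisection of a computation from [17], tree hashing from Wegman and Carter [19], and tree codes from Schulman [20]. Its new component is a fingerprint with a logarithmic-length key whose polynomially small error can be certified by queue prices.

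Sec. II gives the model. Sec. III constructs the hard networks, and Sec. IV analyzes them. Sec. V gives the separable algorithm. Sec. VI treats games, packing, and quality of information. Sec. VII concludes.

## II. System Model

### A. Queues and Activities

A *network* has activities $i\in\{1,\dots,n\}$ and queues $j\in\{1,\dots,m\}$. Its size is $N=n+m$. One execution of an activity removes one item from each of its input queues and adds one item to each of its output queues. Every activity has at most two inputs and at most $\Delta$ outputs, where $\Delta\ge2$ is the *fan-out*.

The network has *$h$ hops* if its activities can be assigned stages $1,\dots,h$ so that every producer of a queue has a smaller stage than every consumer of that queue.

Let $A^+,A^-\in\{0,1\}^{m\times n}$ be the input and output incidence matrices, and let $A=A^+-A^-$. Activity $i$ runs at rate $x_i$ and has reward $c_i\in\{0,1\}$. The problem is

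$$
\begin{aligned}
\text{Maximize}\quad & c^Tx\\
\text{Subject to}\quad & A^+x\le A^-x,\qquad x\in[0,1]^n .
\end{aligned}\tag{1}
$$

Its optimal value is $y^{\rm opt}$. This is a special case of the linear program in [1, Sec. VI].

### B. Approximate Solutions

**Definition 1.** For $K\ge1$ and $\delta\ge0$, a vector $x\in[0,1]^n$ is *$(K,\delta)$-feasible* if

$$
(A^+x)_j\le K\,(A^-x)_j+\delta\qquad\text{for every queue } j .
$$

In words, each queue may multiply its arrivals by $K$ and also receives $\delta$ free items. The case $K=1$ is the additive error of [1]. Perturbing every coefficient by a relative amount $\varepsilon<1$ is covered by $K\ge(1+\varepsilon)/(1-\varepsilon)$.

**Definition 2.** A *$K$-solver* returns a $(K,N^{-2})$-feasible $x$ with $c^Tx\ge y^{\rm opt}/K$.

### C. Parallel Policies

*Parallel time* means the depth of log-space uniform Boolean circuits of polynomial size. The class $\mathsf{NC}$ corresponds to polylogarithmic parallel time. A round of a fully separable policy consists of products with $A$ and $A^T$ and elementary coordinatewise updates. At polynomial bit precision it takes polylogarithmic parallel time, as does solving a linear system. The lower bounds below therefore also apply to Newton-type iterations.

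Evaluating a NAND circuit on a given input is P-complete under log-space reductions, and such reductions take polylogarithmic parallel time [21]. The quantitative statements use the following strengthening of $\mathsf P\ne\mathsf{NC}$.

**Assumption 1.** There is an $\alpha>0$ such that NAND circuits of size $G$ cannot be evaluated in parallel time $O(G^\alpha)$.

## III. Network Construction

Fix an integer $K\ge1$ and a prime $q\ge(64K^4)^2$. Let $\mathbb F$ be the field with $q$ elements, and let $\mathcal R=\mathbb F^8$.

After padding, the given circuit has $G=2^{d-1}$ input wires and $G$ gates, with $d\ge2$. Gate $t$ reads two earlier wires and writes wire $G+t$. The output is wire $2G$. Let $w\in\{0,1\}^{2G}$ list the wire values, and let $w^t$ be $w$ with all entries after position $G+t$ set to zero. Then $w^0$ is known from the input, and

$$
w^t=w^{t-1}+w_{G+t}\,e_{G+t},\tag{2}
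$$

where $e_a$ is a unit vector.

Items in the network will be claims about fingerprints of the vectors $w^t$. There is a queue for each key and each claim, so both must have $O(d)$ bits. A claim that combines a correct fingerprint with a wrong wire value must be producible for only a $2^{-\Omega(d)}$ fraction of the keys.

Ordinary tree hashing achieves this with $\Theta(d)$ fresh key bits at each of $d$ levels, which is too many. Here all levels share one key, which is revealed one symbol at a time, and each level runs one symbol behind the level below it. A tree code ensures that hiding an error requires luck on many key symbols.

### A. Tree Code

Given $g_1,\dots,g_d\in\mathbb F^4$ and a string $X\in\mathbb F^k$ with $k\le d$, define

$$
E(X)_u=\sum_{v=1}^{u}X_v\,g_{u-v+1}\in\mathbb F^4,\qquad 1\le u\le k .
$$

This map is linear, and $E(X)_u$ depends only on $X_1,\dots,X_u$. Let $\mathrm{wt}(X)$ be the number of indices $u$ with $E(X)_u\ne0$. Let $\mathrm{len}(X)$ be the length of $X$ after its leading zeros are deleted. Both are zero for a zero or empty string.

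The next lemma is the existence of linear tree codes [20], with a proof included for completeness.

**Lemma 1.** Vectors $g_1,\dots,g_d$ can be found in space $O(d)$ such that $\mathrm{wt}(X)\ge\mathrm{len}(X)/2$ for every string $X$ of length at most $d$.

*Proof:* Deleting leading zeros changes neither quantity, so it suffices to consider $X\in\mathbb F^k$ with $X_1\ne0$. Choose the $g_u$ independently and uniformly. Since $E(X)_u$ is $X_1g_u$ plus a function of $g_1,\dots,g_{u-1}$, the symbols $E(X)_u$ are independent and uniform on $\mathbb F^4$. More than $k/2$ of them vanish with probability at most $2^kq^{-2k}$.

A union bound over all $X$ and $k$ gives failure probability at most $\sum_{k\ge1}(2/q)^k<1$. Exhaustive search over $g$ and $X$ stores $O(d)$ field elements. ∎

Fix the first such choice of $g$.

### B. Fingerprints

A *key* is a sequence $r=(r_1,\dots,r_{2d})\in\mathcal R^{2d}$. The number of keys is $U=q^{16d}$.

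For $v\in\mathbb F^{2G}$, assign a string in $\mathbb F^d$ to every node of the complete binary tree of height $d$. Leaf $a$ has height zero and receives $(v_a,0,\dots,0)$. If a node of height $\ell+1$ has left and right children with strings $X$ and $Y$, its string $Z$ is

$$
Z_u=\big\langle r_{\ell+u+1},\,(E(X)_u,E(Y)_u)\big\rangle,\qquad 1\le u\le d, \tag{3}
$$

where the inner product is on $\mathbb F^8$. The *fingerprint* $H_r(v)$ is the string at the root. Induction on the height gives two properties.

- **Linearity.** $H_r(v)$ is linear in $v$.
- **Causality.** The first $k$ symbols of a string at height $\ell$ depend only on $v$ and $r_1,\dots,r_{\ell+k}$.

The value $H_r(e_a)$ is computed in space $O(d)$ by walking from leaf $a$ to the root, since all sibling strings are zero. By linearity, $H_r(w^0)$ is also computable in space $O(d)$.

### C. Reading Blocks

A *reading block for wire $a$* produces claims of the form "wire $a$ has value $b$ and the fingerprint is $Z$." It follows the path from leaf $a$ to the root.

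For $X,Y\in\mathbb F^k$ and a key prefix $\rho\in\mathcal R^{\ell+k+1}$, let $Z_\ell(X,Y,\rho)\in\mathbb F^k$ be given by (3). Here $X$ takes the place of the path node of height $\ell$, whether it is a left or a right child, and $Y$ takes the place of its sibling. Write $X^-$ for $X$ without its last symbol.

For all $b\in\{0,1\}$, $0\le k\le d$, and $X,Y\in\mathbb F^k$, the block has queues

$$
\begin{aligned}
&S[\ell,\rho,b,X], && 0\le\ell\le d,\quad \rho\in\mathcal R^{\ell+k},\\
&W[\ell,\rho,b,X,Y], && 0\le\ell<d,\quad \rho\in\mathcal R^{\ell+k+1}.
\end{aligned}
$$

It has two kinds of activities.

**Source.** There is one for each $b$, each $0\le k\le d$, and each $\rho\in\mathcal R^k$. It has no input. Its output is $S[0,\rho,b,X]$, where $X$ consists of the first $k$ symbols of $(b,0,\dots,0)$.

**Step.** There is one for each $b$, $0\le\ell<d$, $0\le k\le d$, $\rho\in\mathcal R^{\ell+k}$, and $X,Y\in\mathbb F^k$. Its inputs are

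$$
S[\ell,\rho,b,X]\qquad\text{and, if }k\ge1,\qquad W[\ell,\rho,b,X^-,Y^-].
$$

For *every* next key symbol $s\in\mathcal R$, it has the two outputs

$$
W[\ell,\rho s,b,X,Y]\qquad\text{and}\qquad S[\ell+1,\rho s,b,Z_\ell(X,Y,\rho s)].
$$

A single step serves all values of $s$, so its choice of $X$ and $Y$ cannot depend on $s$. The $W$ queues force later steps to extend this choice.

### D. The Complete Network

Each gate has two reading blocks of its own, one for each wire that it reads. One further block reads the output wire. There are $2^d+1$ blocks in total.

An interval $[t,t']\subseteq[0,G]$ is *dyadic* if $t'-t$ is a power of two that divides $t$. For each dyadic interval, each key $r$, and all $Z,Z'\in\mathbb F^d$, there is a queue $I[t,t',r,Z,Z']$. Its items claim that the fingerprint moves from $Z$ at time $t$ to $Z'$ at time $t'$.

The following activities exist for all keys $r$, all $Z,Z',Z''\in\mathbb F^d$, and all bits $b,b'$.

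**Gate $t$.** The inputs are $S[d,r,b,Z]$ in the first block of gate $t$ and $S[d,r,b',Z]$ in its second block. The output is

$$
I\big[t-1,\,t,\,r,\,Z,\,Z+\mathrm{NAND}(b,b')\,H_r(e_{G+t})\big].
$$

**Merge.** For a dyadic interval $[t,t'']$ of length at least two with midpoint $t'$, the inputs are $I[t,t',r,Z,Z']$ and $I[t',t'',r,Z',Z'']$. The output is $I[t,t'',r,Z,Z'']$.

**Deliver.** The inputs are $I[0,G,r,Z,Z']$ and the queue $S[d,r,1,Z']$ of the output block. There is no output. The reward is one if $Z=H_r(w^0)$.

All other rewards are zero.

## IV. Feasibility and Performance Bounds

**Theorem 1.** For every integer $K\ge1$ there are constants $\Delta$ and $\kappa$ such that the construction takes logarithmic space and gives a network with fan-out $\Delta$, with $3d+2$ hops, and with $U\le n\le N\le2^{\kappa d}$. The network depends only on the circuit, and the circuit's input affects only $c$. Moreover:

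(a) If the circuit outputs $1$, then (1) has a feasible $x\in\{0,1\}^n$ with $c^Tx=U$.

(b) If the circuit outputs $0$, then every $(K,N^{-2})$-feasible $x$ satisfies
$$c^Tx\le2^{-d}U\le N^{-1/\kappa}U.$$

The proof occupies the next four subsections. The following terms are used in the analysis only.

The *reference vector* is $w^{t-1}$ for the two blocks of gate $t$, and $w^G$ for the output block. In a block for wire $a$, the bit $b$ is *true* if it equals entry $a$ of the reference vector, which is $w_a$.

A string of length $k$ at a node of height $\ell$ is *true* if it equals the first $k$ symbols that the reference vector assigns to that node. By causality, this is determined by a key prefix of length $\ell+k$. The empty string is true.

In $I[t,t',r,Z,Z']$, the true values of $Z$ and $Z'$ are $H_r(w^t)$ and $H_r(w^{t'})$. Anything that is not true is *false*.

### A. Size and Hop Count

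Every queue and activity has a label of $O(d)$ bits, so $N\le2^{\kappa d}$ for a constant $\kappa$. There are at least $U$ deliveries. By Lemma 1 and Sec. III-B, incidences and rewards can be computed from the labels in space $O(d)$. The fan-out is $\Delta=2q^8$.

Put sources in stage $1$ and a step with parameters $\ell,k$ in stage $\ell+k+2$. Put gates in stage $2d+2$, merges into intervals of length $2^\ell$ in stage $2d+2+\ell$, and deliveries in stage $3d+2$. Every producer of a queue then precedes all of its consumers.

### B. Reward When the Output Is One

Set $x_i=1$ if all bits and strings in the label of activity $i$ are true, and set $x_i=0$ otherwise. Since the output is $1$, the active activities consume only from queues whose labels are entirely true.

Each such queue has an active producer. For $S[0,\cdot]$ it is a source. For the other $S$ queues and the $W$ queues, it is the true step whose key prefix omits the last symbol. For an $I$ queue it is a merge or, by (2) and linearity, a gate.

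Each queue has at most one active consumer. Indeed, a consumer has the same key prefix as the queue, and this prefix determines all true data in the consumer's label. Hence $x$ is feasible.

Exactly one rewarded delivery is active for each key, so $c^Tx=U$. This proves (a).

### C. Prices in a Reading Block

Part (b) is proved by giving each queue a price $\lambda_j\ge0$ and each activity a subsidy $\xi_i\ge0$ such that

$$
\frac{c_i}{U}+K\sum_{j\text{ output of }i}\lambda_j\;\le\;\sum_{j\text{ input of }i}\lambda_j+\xi_i .\tag{4}
$$

Define

$$
\theta=\frac{2K}{\sqrt q}\le\frac1{32K^3},\qquad \sigma(\ell,k)=K^d(2K)^{d-\ell}\,\theta^{\,d-k}.
$$

Then

$$
\sigma(\ell,k)=2K\sigma(\ell+1,k),\qquad \sigma(\ell,k-1)=\theta\,\sigma(\ell,k).\tag{5}
$$

For a queue $W[\ell,\rho,b,X,Y]$, let $D$ be $X$ minus its true value, and define

$$
\Phi=q^{\,\mathrm{wt}(D)-\mathrm{len}(D)/2}\cdot\mathbf 1\{Z_\ell(X,Y,\rho)\text{ is true}\}.
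$$

Lemma 1 gives

$$
\mathbf 1\{Z_\ell(X,Y,\rho)\text{ is true}\}\le\Phi\le q^d.\tag{6}
$$

Queues of the block with true $b$ have price zero. For false $b$ and strings of length $k$, set

$$
\begin{aligned}
\lambda(S[\ell,\rho,b,X])&=|\mathcal R|^{-(\ell+k)}\,\sigma(\ell,k)\,\mathbf 1\{X\text{ is true}\},\\
\lambda(W[\ell,\rho,b,X,Y])&=|\mathcal R|^{-(\ell+k+1)}\,\sigma(\ell+1,k)\,\Phi .
\end{aligned}\tag{7}
$$

In particular, a queue $S[d,r,b,Z]$ with false $b$ and a true full fingerprint $Z$ has price $K^d/U$.

**Lemma 2.** Give the subsidy $K\sigma(0,0)$ to the single source of the block with false $b$ and $k=0$, and give no other subsidy. Then all activities of the block satisfy (4).

*Proof:* These activities have no reward. If $b$ is true, all their prices vanish, so let $b$ be false.

A source with $k\ge1$ outputs a string whose first symbol is false, and this output has price zero. The source with $k=0$ has output price $\sigma(0,0)$, which its subsidy covers.

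Now consider a step with parameters $\ell,k,\rho,X,Y$. Let $\Phi_s$ be the value of $\Phi$ at its output $W[\ell,\rho s,b,X,Y]$, and let $\bar\Phi$ be the average of $\Phi_s$ over $s\in\mathcal R$. By (6) and (7), the left side of (4) is at most

$$
|\mathcal R|^{-(\ell+k)}\cdot2K\sigma(\ell+1,k)\,\bar\Phi .\tag{8}
$$

There are two cases.

i) Suppose $X$ is true. Then $D=0$ and $\bar\Phi\le1$. By (5), expression (8) is at most the price of the input $S[\ell,\rho,b,X]$.

ii) Suppose $X$ is false. Then $k\ge1$, and the step has the input $W[\ell,\rho,b,X^-,Y^-]$. Let $\Phi^-$ be the value of $\Phi$ there. Since $D\ne0$,

$$
\mathrm{len}(D)=\mathrm{len}(D^-)+1,\qquad
\mathrm{wt}(D)=\mathrm{wt}(D^-)+\mathbf 1\{E(D)_k\ne0\}.
$$

The first $k-1$ symbols of $Z_\ell(X,Y,\rho s)$ form the string $Z_\ell(X^-,Y^-,\rho)$. Therefore

$$
\Phi_s=\Phi^-\cdot q^{-1/2}\cdot q^{\mathbf 1\{E(D)_k\ne0\}}\cdot
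\mathbf 1\{\text{symbol }k\text{ of }Z_\ell(X,Y,\rho s)\text{ is correct}\}.\tag{9}
$$

By (3), the error in symbol $k$ is $\langle s,f\rangle$. The two halves of $f\in\mathbb F^8$ are $E(D)_k$ and the corresponding code symbol of the error in $Y$. By causality, $f$ does not depend on $s$.

If $E(D)_k\ne0$, then $f\ne0$, and $\langle s,f\rangle$ vanishes for exactly a $1/q$ fraction of the $s$. If $E(D)_k=0$, the product of the last two factors of (9) is at most one. In either case that product has average at most one, so $\bar\Phi\le q^{-1/2}\Phi^-$.

By (5), expression (8) is then at most

$$
|\mathcal R|^{-(\ell+k)}\,\theta\,\sigma(\ell+1,k)\,\Phi^-
=|\mathcal R|^{-(\ell+k)}\,\sigma(\ell+1,k-1)\,\Phi^- .
$$

This is the price of the $W$ input. ∎

### D. Reward When the Output Is Zero

Call $I[t,t',r,Z,Z']$ *bad* if $Z$ is true and $Z'$ is false. A bad queue with $t'-t=2^\ell$ has price $K^{d-1-\ell}/U$. All other $I$ queues have price zero. The remaining activities satisfy (4) without subsidy, as follows.

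i) *Gate.* If the output is bad, then $Z$ is true. By (2) and linearity, $b$ or $b'$ must be false. One input therefore has price $K^d/U$, which is $K$ times the output price.

ii) *Merge.* If the output is bad, then $Z$ is true and $Z''$ is false. The first input is bad if $Z'$ is false, and the second is bad if $Z'$ is true. The bad input has $K$ times the output price.

iii) *Deliver.* If the reward is one, then $Z$ is true. If $Z'$ is false, the $I$ input is bad and has price $1/U$. If $Z'$ is true, the $S$ input has price $K^d/U$, because the circuit outputs $0$ and so the bit $1$ is false.

Thus (4) holds for every activity. The total subsidy is

$$
\|\xi\|_1=(2^d+1)K\sigma(0,0)\le2K(4K^2\theta)^d\le2K(8K)^{-d}\le4^{-d}.
$$

Every price is at most $(2K^2q)^d\le4^{-d}q^{2d}\le4^{-d}N$, so $\|\lambda\|_1\le4^{-d}N^2$.

Let $x$ be $(K,N^{-2})$-feasible. Multiplying (4) by $x_i$ and summing over $i$ gives

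$$
\frac{c^Tx}{U}\le\lambda^T(A^+x-KA^-x)+\xi^Tx\le N^{-2}\|\lambda\|_1+\|\xi\|_1\le2\cdot4^{-d}\le2^{-d}.
$$

This proves (b) and completes the proof of Theorem 1. ∎

### E. Parallel Time vs. Size and Hop Count

**Corollary 1.** Fix an integer $K\ge1$, and consider networks with the fan-out $\Delta$ of Theorem 1. Unless $\mathsf P=\mathsf{NC}$, no $K$-solver runs in polylogarithmic parallel time. Under Assumption 1, there is a $\beta>0$ such that no $K$-solver runs in parallel time $O(N^\beta)$ or $2^{\beta h}\,\mathrm{polylog}\,N$.

*Proof:* Pad the circuit so that $2^d>K$, and run the solver on its network. By Theorem 1, the returned reward is at least $U/K$ if and only if the circuit outputs $1$. Since $N\le(2G)^\kappa$ and $2^h=4(2G)^3$, any $\beta<\alpha/\max(\kappa,3)$ gives the quantitative statements. ∎

## V. A Fully Separable Algorithm

This section shows that exponential dependence on the hop count is also sufficient, however many activities share a queue. The method is the exponentiated gradient rule [22] applied to an exact penalty.

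### A. Algorithm

For $\varepsilon\in(0,1)$ and $n\ge2$, set

$$
\mu=\varepsilon2^{-h-1},\qquad \Gamma=2\Delta^{h+1},\qquad \eta=\mu/\Gamma^2,\qquad T=\lceil\Gamma^2\mu^{-2}\ln n\rceil .
$$

**Algorithm 1.** Initialize $x_i(0)=1/n$. In rounds $t=0,\dots,T-1$:

1. Queue $j$ announces $\lambda_j(t)=\Delta^h$ if $(Ax(t))_j>0$, and $\lambda_j(t)=0$ otherwise.
2. Activity $i$ computes $z_i(t)=c_i-\mu-(A^T\lambda(t))_i$ and sets $x_i(t+1)=\min[1,\,x_i(t)e^{\eta z_i(t)}]$.

Let $\bar x$ be the average of $x(0),\dots,x(T-1)$. In $h$ further rounds, taken in order of increasing stage, set

$$
x_i'=\bar x_i\cdot\min\Big[1,\ \min_{j\text{ input of }i}\frac{(A^-x')_j}{(A^+\bar x)_j}\Big].\tag{10}
$$

The right side uses $x'$ only at earlier stages. Return $x'$.

### B. Convergence Analysis

**Theorem 2.** Algorithm 1 returns an exactly feasible $x'$ with $c^Tx'\ge(1-\varepsilon)y^{\rm opt}$ in $O\big((2\Delta)^{2h+2}\varepsilon^{-2}\log n\big)$ rounds.

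*Proof:* Feasibility follows from (10), so assume $y^{\rm opt}>0$. Define the concave function

$$F(x)=c^Tx-\Delta^h\|[Ax]_+\|_1 .$$

*1) Loss in the final rounds.* Let $B_k$ be the sum of $\bar x_i-x_i'$ over stages at most $k$. Let $\mathcal J_k$ be the set of queues consumed in those stages. Their producers have stages at most $k-1$, so (10) gives

$$
B_k\le\sum_{j\in\mathcal J_k}\big[(A^+\bar x)_j-(A^-x')_j\big]_+\le\|[A\bar x]_+\|_1+\Delta B_{k-1}.
$$

Hence $B_h\le\Delta^h\|[A\bar x]_+\|_1$, and $c^Tx'\ge F(\bar x)$.

*2) A small optimal solution.* Let $x^*$ be an optimal solution of least $\ell_1$ norm. Every unrewarded activity with $x_i^*>0$ has an output queue whose constraint is tight, since otherwise its rate could be reduced.

Let $M_k$ be the total rate in stages at least $k$. Charge the unrewarded part of $M_k$ to these tight queues. Their consumers lie in stages above $k$ and have at most two inputs each, so $M_k\le y^{\rm opt}+2M_{k+1}$. Also, some $x_i^*$ equals one, since otherwise $x^*$ could be scaled up. Therefore

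$$
1\le\|x^*\|_1\le2^hy^{\rm opt}.
$$

*3) Drift.* Define the nonnegative Lyapunov function

$$L(t)=\sum_i\Big[x_i^*\ln\frac{x_i^*}{x_i(t)}-x_i^*+x_i(t)\Big].$$

It satisfies $L(0)\le\|x^*\|_1\ln n$. Truncation at one does not increase it, because $x_i^*\le1$. Since $|z_i(t)|\le\Gamma$ and $e^u\le1+u+u^2$ for $|u|\le1$,

$$
L(t+1)-L(t)\le\eta\,z(t)^T(x(t)-x^*)+\eta\mu\|x(t)\|_1 .
$$

By the choice of $\lambda(t)$, we have $z(t)^Tx(t)=F(x(t))-\mu\|x(t)\|_1$. Since $Ax^*\le0$, we have $z(t)^Tx^*\ge y^{\rm opt}-\mu\|x^*\|_1$. Thus

$$
L(t+1)-L(t)\le\eta\big[F(x(t))-y^{\rm opt}+\mu\|x^*\|_1\big].
$$

Summing over $t$ and using concavity gives

$$F(\bar x)\ge y^{\rm opt}-2\mu\|x^*\|_1\ge(1-\varepsilon)y^{\rm opt}.$$

Together with part 1, this proves the theorem. ∎

For fixed $\varepsilon$ and sufficiently large fixed fan-out, the problem is therefore solved in polylogarithmically many rounds when $h=O(\log\log N)$, and it is P-complete when $h=\Theta(\log N)$. Under Assumption 1, the exponent $O(h)$ in Theorem 2 cannot be replaced by $o(h)$.

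## VI. Games, Packing, and Quality of Information

For matrix games and packing programs, relative accuracy $\varepsilon$ is attainable in parallel time polynomial in $1/\varepsilon$ and in the logarithm of the size [5], [8]. This section shows that a power of $1/\varepsilon$ is needed.

**Theorem 3.** Fix $\gamma>0$, and let $L$ be the length of an instance whose integer data are written in unary. Approximating each of the following within a factor $1+L^{-\gamma}$ is P-hard under log-space reductions:

(i) the value of a zero-sum matrix game with positive entries;

(ii) the optimum of a packing linear program;

(iii) the optimal quality of information in the model of [1], even with two formats, no relaying, and a constant channel whose uplink rate vectors are listed explicitly.

Consequently, unless $\mathsf P=\mathsf{NC}$, none has a $(1+\varepsilon)$-approximation in parallel time $\mathrm{polylog}(L/\varepsilon)$. Under Assumption 1, there is a $\beta>0$ such that none has one in parallel time $\varepsilon^{-\beta}\,\mathrm{polylog}\,L$.

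All three quantities are optima of explicit linear programs, so the corresponding gap problems are P-complete. The theorem is proved in the next three subsections.

### A. Problem Transformation

Apply Theorem 1 with $K=1$. Put $\delta=N^{-2}$ and $\delta'=\delta/(n+1)$. For a probability vector $p=(p_0,\dots,p_n)$, let $x_i=np_i$ for $i\ge1$. Every $x\in[0,1]^n$ arises in this way. Consider the expressions

$$
-(Ax)_j\quad(1\le j\le m),\qquad 1-x_i\quad(1\le i\le n),\qquad c^Tx-U.\tag{11}
$$

Since $\sum_ip_i=1$, each is a linear form in $p$ with integer coefficients in $[-n,n]$. Add $2n$ to all coefficients, and let $M$ be the matrix with the resulting rows. Its entries lie in $[n,3n]$, and its game value is $\nu=\max_p\min_j(Mp)_j$.

If the circuit outputs $1$, then Theorem 1(a) makes all expressions in (11) nonnegative. Hence $\nu\ge2n$.

If the circuit outputs $0$, then $\nu<2n-\delta'$. Otherwise, some $p$ makes all expressions in (11) at least $-\delta'$. Truncating $x$ at one then changes each coordinate by at most $\delta'$. The truncated vector is $(1,\delta)$-feasible and has reward at least $U-\delta$, which contradicts Theorem 1(b).

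Thus $\nu$ has an inverse polynomial relative gap. By the minimax theorem, the packing program

$$\max\{\mathbf 1^Tz:\ M^Tz\le\mathbf 1,\ z\ge0\}$$

has optimum $1/\nu$, so it has the same gap.

### B. Quality of Information

Create one device for each row of $M$. On every slot, each device chooses between the blank format and a format with reward $1$ and data length $2n$. The available uplink rate vectors are the columns of $M$. Relay rates are zero, and up to $3n$ data units per slot can move from an input queue to its uplink queue.

The supremum of the time-averaged quality over strongly stable policies is

$$
\max_p\ \sum_j\min\Big[1,\frac{(Mp)_j}{2n}\Big].\tag{12}
$$

To approach (12), draw columns independently from $p$, and let device $j$ report with a probability slightly below its term in the sum. Each uplink queue then has bounded i.i.d. arrivals and service with negative mean drift, so it is strongly stable.

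Conversely, strong stability gives a sequence of times $t\to\infty$ at which the expected total backlog is bounded. Let $p(t)$ be the vector of expected column frequencies up to such a time. The expected number of reports from device $j$ is at most $t$, and at most $t(Mp(t))_j/(2n)+O(1)$. Hence the limit inferior of the average quality is at most (12).

If the circuit outputs $1$, then (12) equals the number of devices. Otherwise it is smaller by at least $\delta'/(2n)$. This is again an inverse polynomial relative gap.

### C. Computation vs. Accuracy

In all three problems, a $(1+\varepsilon)$-approximation with a suitable $\varepsilon=1/\mathrm{poly}(G)$ determines the output of the circuit, and $L=\mathrm{poly}(G)$. This gives the two statements on parallel time.

Repeating every row of $M$ equally often leaves the game value and the packing optimum unchanged, and it multiplies (12) by the number of copies. The relative gaps are therefore preserved. Polynomially many copies make $L^{-\gamma}\le\varepsilon$. This completes the proof of Theorem 3. ∎

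### D. Exact Drift Minimization

The policy of [1] minimizes a separable upper bound on the drift-plus-penalty because the actual expression is costly to minimize. Theorem 1 makes this cost precise. With empty virtual queues, the actual expression for (1) is

$$
\tfrac12\|[Ax]_+\|_2^2-Vc^Tx,\qquad x\in[0,1]^n .
$$

Take $K=1$, $\delta=N^{-2}$, and $V=\delta^2/(2n)$. If the circuit outputs $1$, the minimum is at most $-VU$. If it outputs $0$, the expression is at least $-VU/4$ at $(1,\delta)$-feasible points, and at least $\delta^2/2-Vn=0$ elsewhere. The gap is at least $3/(8N^5)$. Hence minimizing the actual drift-plus-penalty for a single slot, to additive accuracy $N^{-6}$, is already P-hard.

## VII. Conclusion

Linear programming remains P-complete when its constraints may be violated by any constant factor plus an inverse polynomial amount. Unless $\mathsf P=\mathsf{NC}$, width-independent parallel algorithms do not extend from packing and covering to general queue-balance constraints, and no parallel method solves packing programs in time polylogarithmic in both the size and $1/\varepsilon$. For networks of bounded fan-out, a separable policy needs a number of rounds that is only exponential in the hop count and logarithmic in the size. Under Assumption 1, this exponential dependence is necessary. The exponents in the lower bounds are small and have not been optimized.
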